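\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Fh}{\widehat F}
\newcommand{\ch}{\widehat c}
\newcommand{\bb}{\bar\beta}

\title{\textsc{Exact coverage in group-weighted conformal prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-weighted conformal prediction (GWCP) calibrates a single score threshold on data from several groups, and can be used without knowing the group of the test point. Its coverage is close to the nominal level, but not equal to it. For exchangeable data, randomization removes such a discrepancy at essentially no cost. In this paper, we ask whether the same is true for grouped data, and find that the answer depends on whether the groups contain one, two, or at least three calibration points. With one point per group, no method with exact coverage is consistent. With two, exact coverage is possible, but it asymptotically costs half of the calibration set, even if the groups happen to be identically distributed. With three or more, there is an exact method that is asymptotically equivalent to GWCP. These conclusions follow from finite-sample upper and lower bounds whose leading constants match, and which allow unequal weights and group sizes. We also determine how much coverage error must be tolerated to avoid the first two obstructions.
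\end{abstract}

\section{Introduction}

Split conformal prediction builds a prediction set for a response $Y$, given features $X$, by thresholding a score at an empirical quantile of $n$ calibration scores. For exchangeable data, randomizing between two adjacent order statistics gives coverage \emph{exactly} $1-\alpha$ \citep{vovk2005}.

\citet{bb2024} study calibration data drawn from $K$ groups, as in stratified sampling, with a test point drawn from a known mixture of the groups. Their method, group-weighted conformal prediction (GWCP), has two attractive properties. In a balanced design it loses at most $1/n$ of coverage, however small the groups are. It is also \emph{label-free}, meaning that it does not need the group of the test point. Their paper shows that GWCP can lose coverage of this order, and offers a conservative correction.

In this paper, we ask whether a label-free method can have exact coverage, and what this costs. For example, suppose a risk model is audited on a few patients from each of many clinics, and one cutoff is then published for use on patients whose clinic is not recorded. Can the cutoff be chosen so that its error rate is exactly the advertised one?

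Tossing a coin to choose between the empty set and the whole space gives exact coverage, so we also need a measure of accuracy. We use the probability that the prediction set and the oracle set disagree about the test point. For a threshold, this risk is the mean absolute error of the training-conditional coverage. Suppose that the $K$ groups have equal weights and $m$ points each, and let $n=Km$ and $\alpha\le1/2$. The worst-case risk of GWCP is $r_n+O(1/n)$, where $r_n=\sqrt{2\alpha(1-\alpha)/(\pi n)}$. We prove that the minimax risk among exact label-free methods is
\begin{equation}\label{eq:main}
\begin{cases}
2\alpha(1-\alpha)^2, & m=1,\\
\sqrt2\,r_n+O(n^{-2/3}), & m=2,\\
r_n+O(n^{-2/3}), & m\ge3,
\end{cases}
\end{equation}
uniformly in $K$ and $m$. More generally, under exact coverage a group of size two is worth one observation, while every larger group keeps its full value.

\paragraph{Outline of paper.}
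Section~\ref{sec:background} reviews GWCP and related work. Section~\ref{sec:setting} formulates the problem and gives a simple exact method. Section~\ref{sec:upper} constructs the optimal method, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:discussion} discusses limitations and open questions.

\section{Background: conformal prediction with groups}\label{sec:background}

\subsection{Group-weighted conformal prediction}

Fix weights $q_1,\dots,q_K>0$ summing to one, and group sizes $n_1,\dots,n_K\ge1$ summing to $n$. The calibration set $\mathcal D$ consists of independent points $(X_{k,i},Y_{k,i})\sim\Pi_k$, for $k\in[K]$ and $i\in[n_k]$. The test point $(X,Y)$ is drawn independently from $\sum_kq_k\Pi_k$. The features do not include the group label.

Given a pretrained score function $s$, write $S_{k,i}=s(X_{k,i},Y_{k,i})$ and $S=s(X,Y)$. Let $F_k$ be the distribution function of the score in group $k$, and let $F=\sum_kq_kF_k$. Throughout, $\Pi=(\Pi_1,\dots,\Pi_K)$ ranges over all distributions for which the $F_k$ are continuous, and we assume that such distributions exist. We fix $\alpha\in(0,1/2]$, put $\tau=1-\alpha$, and write $C$ for constants that depend only on $\alpha$.

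Each point of group $k$ receives weight $w_k=q_k/n_k$. Let
\[
w=\max_kw_k,\qquad \Fh(t)=\sum_{k,i}w_k\one\{S_{k,i}<t\}.
\]
Sort the scores as $S_{(1)}<\dots<S_{(n)}$, and let $k(j)$ be the group of $S_{(j)}$. Put $u_0=0$ and $u_j=w_{k(1)}+\dots+w_{k(j)}$. GWCP returns the set $\{y:s(x,y)\le T_{\rm G}\}$, where
\begin{equation}\label{eq:gwcp}
T_{\rm G}=S_{(J)},\qquad J=\min\{j:u_j\ge\tau\}.
\end{equation}
Thus $S\le T_{\rm G}$ if and only if $\Fh(S)<\tau$. \citet[Theorem 4.1]{bb2024} prove that the coverage is at least $\tau-w$.

\subsection{Related methods}

GWCP is a form of weighted conformal prediction \citep{tibshirani2019} with weights estimated on the calibration set. \citet{bdb2026} extend its guarantee to groups defined by the response. Similar sampling models arise in federated learning \citep{lu2023,plassier2023}, and we compare with those results in Section~\ref{sec:compare}. Pooled empirical distributions are also used by \citet{dunn2023} and \citet{lee2023}, in hierarchical models where the test point comes from a new group.

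\paragraph{An alternative approach: using the test label.}
If the group of the test point is observed, one can calibrate within that group alone \citep{vovk2005,wieczorek2023}. The randomized version of this method is exact. It does not pool information across groups, however, and when $\alpha(n_k+1)<1$ it returns the whole space with probability $1-\alpha(n_k+1)$.

\section{Problem setting: exact coverage without test labels}\label{sec:setting}

A \emph{label-free method} is any randomized prediction set $\widehat C(x)$ computed from $\mathcal D$ and $x$. It may use all of the calibration data, including the calibration labels, and it need not threshold the score. Write $\cov(\Pi)=\PP\{Y\in\widehat C(X)\}$. The method is \emph{exact} if $\cov(\Pi)=\tau$ for every $\Pi$.

Choose $t^*$ with $F(t^*)=\tau$, and let $C^*(x)=\{y:s(x,y)\le t^*\}$ be the oracle set. The \emph{risk} of the method is
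\[
R(\Pi)=\PP\{Y\in\widehat C(X)\,\triangle\,C^*(X)\}.
\]
For a \emph{threshold method}, $\widehat C(x)=\{y:s(x,y)\le T\}$ with $T\in[-\infty,\infty]$ independent of the test point. In that case $\cov(\Pi)=\E F(T)$ and $R(\Pi)=\E|F(T)-\tau|$.

\subsection{The coverage and risk of GWCP}

We begin by stating the swapping argument of \citet{bb2024} as an identity. Let $S_{k,0}\sim F_k$, $k\in[K]$, be additional independent scores, and put
\[
U_j=u_{j-1}+w_{k(j)}\one\{S_{k(j),0}<S_{(j)}\},\qquad I_j=[u_{j-1},u_j].
\]

\begin{lemma}\label{lem:swap}
For every bounded measurable $H$,
\[
\E H(\Fh(S),S)=\E\sum_jw_{k(j)}H(U_j,S_{(j)}).
\]
In particular, if $g:[0,1]\to\mathbb R$ has total variation $V$, then $|\E g(\Fh(S))-\int_0^1g|\le wV$.
\end{lemma}

\begin{proof}
The left-hand side equals $\sum_{k,i}w_k\E H(\Fh(S_{k,0}),S_{k,0})$. In the $(k,i)$ term, exchange $S_{k,0}$ with $S_{k,i}$. If $S_{k,i}=S_{(j)}$, the arguments of $H$ become $(U_j,S_{(j)})$. The second claim follows because $U_j\in I_j$ and $I_j$ has length $w_{k(j)}$.
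\end{proof}

We also use the mean central limit theorem of \citet[Theorem 1.1]{goldstein2010}. It states that for independent centered $\xi_i$ with total variance $\sigma^2>0$, the Wasserstein-1 distance between $\sum_i\xi_i/\sigma$ and $N(0,1)$ is at most $\sum_i\E|\xi_i|^3/\sigma^3$. Hence, if all $|\xi_i|\le w$,
\begin{equation}\label{eq:clt}
\Big|\,\E\big|\textstyle\sum_i\xi_i\big|-\sqrt{2/\pi}\,\sigma\Big|\le w.
\end{equation}

\begin{proposition}\label{prop:gwcp}
Define
\begin{equation}\label{eq:chat}
\ch=u_J-w_{k(J)}\one\{S_{k(J),0}<T_{\rm G}\},\qquad
\sigma^2(\Pi)=\sum_k\frac{q_k^2}{n_k}F_k(t^*)(1-F_k(t^*)).
\end{equation}
Then $|\ch-\tau|\le w$, and GWCP satisfies $\cov(\Pi)=\E\ch$ and $|R(\Pi)-\sqrt{2/\pi}\,\sigma(\Pi)|\le2w$.
\end{proposition}

\begin{proof}
Both $\ch$ and $\tau$ lie in $I_J$. The set $\{j:U_j<\tau\}$ contains every $j<J$ and no $j>J$, and its total weight is $\ch$. Lemma~\ref{lem:swap} with $H(u,t)=\one\{u<\tau\}$ therefore gives $\cov(\Pi)=\E\ch$.

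The set $\{j:S_{(j)}\le t^*\}$ is also an initial segment, and its weight is almost surely $\Fh(t^*)$. Taking $H(u,t)=|\one\{u<\tau\}-\one\{t\le t^*\}|$ gives $R(\Pi)=\E|\ch-\Fh(t^*)|$. This is within $w$ of $\E|\Fh(t^*)-\tau|$, to which \eqref{eq:clt} applies.
\end{proof}

\subsection{A simple exact method}

An unbiased estimate of coverage can be converted into exact coverage. The conversion is cheap if the estimate is \emph{always} close to $\tau$.

\begin{lemma}\label{lem:correct}
Let $T$ be a threshold, and let $\ch$ be a statistic with $|\ch-\tau|\le\varepsilon$, for a constant $\varepsilon$. Put $\lambda=\alpha/(\alpha+\varepsilon)$. Given the data and $T$, draw
\[
\widetilde T=\begin{cases}
T&\text{with probability }\lambda,\\
+\infty&\text{with probability }\tau-\lambda\ch,\\
-\infty&\text{with probability }\alpha-\lambda(1-\ch).
\end{cases}
\]
Then $\PP\{\widetilde T\ne T\}\le\varepsilon/\alpha$ and $\E F(\widetilde T)=\tau+\lambda(\E F(T)-\E\ch)$.
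\end{lemma}

\begin{proof}
The three probabilities sum to one. They are nonnegative because $\lambda(\alpha+\varepsilon)=\alpha$ and $\lambda(\tau+\varepsilon)\le\tau$. Both claims now follow from the definition.
\end{proof}

This suggests the \emph{holdout method}. Reserve one score $S_{k,0}$ from each group, run GWCP on the remaining scores, and apply Lemma~\ref{lem:correct} with the estimate \eqref{eq:chat}. Proposition~\ref{prop:gwcp} immediately gives its guarantee.

\begin{corollary}\label{cor:holdout}
Suppose all $n_k\ge2$, and define $w',\sigma'$ like $w,\sigma$, with $n_k-1$ in place of $n_k$. The holdout method with $\varepsilon=w'$ is exact, and $R(\Pi)\le\sqrt{2/\pi}\,\sigma'(\Pi)+(2+1/\alpha)w'$.
\end{corollary}

The holdout method looks wasteful, since it reserves $K$ scores and reads only one of them. We will see that the loss is unavoidable for groups of size two, and avoidable for all larger groups.

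\section{Exact coverage with optimal risk}\label{sec:upper}

\subsection{Theoretical guarantee}

For a design with all $n_k\ge2$, define the effective group sizes
\[
n_k^*=\begin{cases}1,&n_k=2,\\ n_k,&n_k\ge3,\end{cases}
\]
and let
\[
\sigma_*^2(\Pi)=\sum_k\frac{q_k^2}{n_k^*}F_k(t^*)(1-F_k(t^*)),\quad
w_*=\max_k\frac{q_k}{n_k^*},\quad
v_*=\sum_k\frac{q_k^2}{n_k^*},\quad
\eta=(w_*v_*)^{1/3}.
\]
Since $w_*^2\le v_*\le w_*\le1$, we have
\begin{equation}\label{eq:eta}
w_*\le\eta,\qquad v_*^{3/4}\le\eta.
\end{equation}
Moreover, $\eta=o(\sqrt{v_*})$ whenever $w_*^2/v_*\to0$, that is, whenever no single observation dominates. In a balanced design, $\eta\asymp n^{-2/3}$.

\begin{theorem}[Exact coverage under fixed group sizes]\label{thm:upper}
Suppose all $n_k\ge2$. There is an exact threshold method such that, for every $\Pi$,
\[
R(\Pi)\le\sqrt{2/\pi}\,\sigma_*(\Pi)+C\eta.
\]
Its threshold $\widetilde T$ is infinite with probability at most $Cw_*$. If all $n_k\ge3$, then also $\E|F(\widetilde T)-F(T_{\rm G})|\le C\eta$.
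\end{theorem}

The idea is as follows. The probability that a method accepts a score $t$ is, for the methods considered here, a polynomial of degree at most $n_k$ in $F_k(t)$. If one point of group $k$ plays the role of the test point, the other $n_k-1$ points can estimate every term of this polynomial except the top one. We therefore smooth the level of GWCP slightly, and delete the top term for every group. The main task is to show that the result still defines a probability distribution on thresholds.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Split each group with $n_k\ge3$ into blocks of size $3$, $4$ or $5$, without looking at the data. Treat each block as a group, dividing $q_k$ in proportion to block size. This changes none of the quantities in the theorem, so we may assume $n_k\le5$.

In each group of size two, reserve $S_{k,2}$. In this proof, the notation $w_k,w,\Fh,S_{(j)},k(j),u_j,I_j,T_{\rm G}$ refers to the $n_*=\sum_kn_k^*$ retained scores. In particular, $w_k=q_k/n_k^*$ and $w=w_*$. Let $N_k(t)$ count the retained scores of group $k$ that are strictly below $t$.

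\medskip\noindent\emph{Step 1: a smoothing kernel.}
Let $f$ be the symmetric probability density
\[
f(u)\propto\left(\frac{\cosh1-\cos u}{1+u^2}\right)^2.
\]
On the real line, $f(u)\asymp(1+u^2)^{-2}$. The singularities at $\pm\mathrm i$ are removable, so $f$ is entire, with $|f(z)|\lesssim e^{2|\operatorname{Im}z|}(1+|z|^2)^{-2}$. Since $1+u^2\le2(1+|z|^2)(1+|u+z|^2)$, there is a universal $C_0$ such that $|f(u+z)|\le C_0e^{3|z|}f(u)$ for all real $u$ and complex $z$. Applying Cauchy's estimate on a circle of radius $l$ when $l\ge1$, we obtain
\begin{equation}\label{eq:kernel}
|f^{(l)}(u+t)|\le C_0e^{3l+3|t|}f(u)\qquad(l\ge0,\ u,t\in\mathbb R).
\end{equation}

Set $h=C_1\eta$, for a universal constant $C_1\ge e^6$ chosen below. Let $L$ have density $f_h(u)=h^{-1}f((u-\tau)/h)$, and define
\[
g(u)=\PP\{L>u\},\qquad G(u)=\E(L-u)_+.
\]
Let $\nabla_k$ be the difference operator $\nabla_kg(u)=g(u)-g(u-w_k)$. Call an operator $M$ \emph{admissible} if it is a product of factors $1-\nabla_k^{l_k}$ over distinct groups, where every $l_k\ge3$, except that at most one may equal $2$. The identity is admissible.

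Write an $l$-fold difference as an integral of the $l$th derivative. Since $w_k\le h$, \eqref{eq:kernel} gives
\[
|\nabla_{k_1}\cdots\nabla_{k_l}f_h|\le C_0\prod_{i=1}^l(e^6w_{k_i}/h)\,f_h.
\]
Now expand an admissible $M$, and use $w\le\eta$ and $\sum_kw_k^3\le\eta^3$. This gives
\begin{equation}\label{eq:positive}
|Mf_h-f_h|\le C_0\left[\exp\left(e^{18}C_1^{-3}+e^{12}C_1^{-2}\right)-1\right]f_h\le\tfrac12f_h,
\end{equation}
once $C_1$ is large enough. The operator $M$ is a finite linear combination of shifts, with coefficients summing to one. Hence $Mf_h$ is a probability density, and $Mg$ is its survival function.

\medskip\noindent\emph{Step 2: the threshold.}
Let $M_j$ be the product of $1-\nabla_k^{n_k}$ over the groups with $n_k\ge3$ whose scores all appear among $S_{(1)},\dots,S_{(j)}$. Put
\[
\psi_j=(M_jg)(u_j)\in[0,1],\qquad j=0,\dots,n_*.
\]
This sequence is nonincreasing. Indeed, if $M_j=M_{j-1}$, then $\psi_j\le\psi_{j-1}$ because $M_jg$ is a survival function. Otherwise $M_j=M_{j-1}(1-\nabla_k^{n_k})$ with $k=k(j)$, and
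\[
\psi_j-\psi_{j-1}=\nabla_k\big[M_{j-1}(1-\nabla_k^{n_k-1})g\big](u_j)\le0,
\]
because the operator inside the brackets is admissible.

Given the data, let $T=S_{(j)}$ with probability $\psi_{j-1}-\psi_j$, let $T=-\infty$ with probability $1-\psi_0$, and let $T=+\infty$ with probability $\psi_{n_*}$. Then
\[
\psi(t):=\PP\{T\ge t\mid\mathcal D\}
=\Bigg[\prod_{k:\,n_k\ge3,\ N_k(t)=n_k}(1-\nabla_k^{n_k})\,g\Bigg](\Fh(t)).
\]
Let $\widetilde g(u)=|g(u)-\one\{u<\tau\}|$. This function has total variation $1$ and integral $\E|L-\tau|\le Ch$. By \eqref{eq:positive}, $|\psi(t)-\one\{\Fh(t)<\tau\}|\le\frac32\widetilde g(\Fh(t))$. Lemma~\ref{lem:swap} now yields
\begin{equation}\label{eq:close}
\E|F(T)-F(T_{\rm G})|=\E|\psi(S)-\one\{\Fh(S)<\tau\}|\le C(h+w).
\end{equation}
The tails of $f$, together with \eqref{eq:positive}, also give $\PP\{|T|=\infty\}\le Ch^3\le Cw$.

\medskip\noindent\emph{Step 3: an unbiased estimate of coverage.}
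For a group $k$ and a value $t$, define
\[
\gamma_{k,t}(l)=\Bigg[\prod_{k'\ne k:\,n_{k'}\ge3,\ N_{k'}(t)=n_{k'}}(1-\nabla_{k'}^{n_{k'}})\,g\Bigg]\Big(lw_k+\sum_{k'\ne k}w_{k'}N_{k'}(t)\Big).
\]
This depends only on data from the other groups. Let $\Delta$ denote the forward difference in $l$. If $n_k\ge3$, Newton's formula gives
\begin{equation}\label{eq:newton}
\psi(t)=\gamma_{k,t}(N_k(t))-\one\{N_k(t)=n_k\}\Delta^{n_k}\gamma_{k,t}(0)
=\sum_{l=0}^{n_k-1}\binom{N_k(t)}{l}\Delta^l\gamma_{k,t}(0).
\end{equation}
If $n_k=2$, then simply $\psi(t)=\gamma_{k,t}(\one\{S_{k,1}<t\})$. For each retained score $t=S_{k,i}$, set
\begin{equation}\label{eq:estimate}
\widetilde\psi_{k,i}=\begin{cases}
\displaystyle\sum_{l=0}^{n_k-1}\frac{n_k}{n_k-l}\binom{N_k(t)}{l}\Delta^l\gamma_{k,t}(0),&n_k\ge3,\\[3ex]
\gamma_{k,t}(\one\{S_{k,2}<t\}),&n_k=2,
\end{cases}
\end{equation}
and let $\ch=\sum_{k,i}w_k\widetilde\psi_{k,i}$, summing over retained scores.

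Suppose $n_k\ge3$. For fixed $t$ we have $N_k(t)\sim\mathrm{Bin}(n_k,F_k(t))$, whereas given $S_{k,i}=t$ we have $N_k(t)\sim\mathrm{Bin}(n_k-1,F_k(t))$. The coefficient of $\Delta^l\gamma_{k,t}(0)$ therefore has mean $\binom{n_k}{l}F_k(t)^l$ in both \eqref{eq:newton} and \eqref{eq:estimate}. It follows that
\[
\E\widetilde\psi_{k,i}=\int\E\psi(t)\,\mathsf dF_k(t).
\]
The same holds for $n_k=2$, since $S_{k,2}$ is an independent copy of $S_{k,1}$. Summing gives $\E\ch=\E\psi(S)=\E F(T)$.

\medskip\noindent\emph{Step 4: the estimate is always close to $\tau$.}
Suppose $t=S_{k,i}=S_{(j)}$. Then
\[
\gamma_{k,t}(l)=(M_{j-1}g)\big(u_{j-1}+(l-N_k(t))w_k\big).
\]
Thus $\widetilde\psi_{k,i}$ is a linear combination of at most five values of $M_{j-1}g$, with bounded coefficients summing to one. The arguments are within $5w_k\le h$ of every point of $I_j$. By \eqref{eq:positive}, and \eqref{eq:kernel} with $l=0$,
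\[
|\widetilde\psi_{k,i}-(M_{j-1}g)(u)|\le Cwf_h(u)\qquad\text{for all }u\in I_j.
\]
Integrating over $I_j$ and summing, we see that $\ch$ is within $Cw$ of
\[
\sum_j\int_{I_j}M_{j-1}g=G(0)-(M_{n_*}G)(1)+\sum_j\big[(M_j-M_{j-1})G\big](u_j).
\]
Here $|G(0)-\tau|=\E(-L)_+\le Ch^3$ and $0\le(M_{n_*}G)(1)\le\frac32G(1)\le Ch^3$. Each nonzero term of the last sum equals $-\nabla_k^{n_k}M_{j-1}G(u_j)$, with $k=k(j)$ and $3\le n_k\le5$. Since $G''=f_h$, its absolute value is at most
\[
8w_k^2\sup_{[u_j-5w_k,\,u_j]}M_{j-1}f_h\le Cw\int_{I_j}f_h.
\]
Altogether,
\begin{equation}\label{eq:sure}
|\ch-\tau|\le C(w+h^3).
\end{equation}

Finally, $h^3\le Cw$, so we may apply Lemma~\ref{lem:correct} with $\varepsilon=Cw$. The resulting threshold $\widetilde T$ is exact by Step 3, and differs from $T$ with probability at most $Cw$. The remaining claims follow from Step 2, \eqref{eq:eta}, and Proposition~\ref{prop:gwcp} applied to the retained scores.
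\end{proof}

The exponent $3$ is what makes this construction efficient. With an exponent of $2$ in every factor, \eqref{eq:positive} would require $h^2\gtrsim\sum_kw_k^2$, and the smoothing would be as large as the sampling error.

\subsection{Smaller groups and random group sizes}\label{sec:small}

Now allow groups of size zero or one, and let $\rho=\sum_{k:n_k\le1}q_k$. Run Steps 1--4 on the remaining groups, with weights $q_k/(1-\rho)$. This gives $T$, $\psi$, and an estimate $\ch'$ within some $\varepsilon'$ of $\tau$. (If $\rho=1$, take $T=+\infty$, $\psi\equiv1$, $\ch'=\tau$ and $\varepsilon'=0$.) Then apply Lemma~\ref{lem:correct} with
\begin{equation}\label{eq:extended}
\ch=(1-\rho)\ch'+\sum_{k:n_k=1}q_k\psi(S_{k,1})+\tau\sum_{k:n_k=0}q_k,\qquad\varepsilon=\varepsilon'+\rho.
\end{equation}
Only the empty groups contribute bias to $\ch$. The coverage error is therefore at most $\sum_{k:n_k=0}q_k$, and the method is exact if no group is empty. The mixture over the remaining groups is uniformly within $\rho$ of $F$, so the risk exceeds the bound for the reduced design by at most $C\rho$.

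This extension covers the covariate shift model of \citet{bb2024}.

\begin{corollary}[Coverage under group-wise covariate shift]\label{cor:shift}
Suppose the labels of the $n\ge3$ calibration points are i.i.d.\ with unknown probabilities $p_1,\dots,p_K$. The threshold $\widetilde T$ defined by \eqref{eq:extended} satisfies
\[
|\E F(\widetilde T)-\tau|\le\sum_kq_k(1-p_k)^n.
\]
If $\min_kp_k\ge8n^{-1}\log n$, this error is at most $n^{-8}$, and $\E|F(\widetilde T)-F(T_{\rm G})|\le C(\kappa/n)^{2/3}$, where $\kappa=\max_kq_k/p_k$.
\end{corollary}

Here $T_{\rm G}$ may be defined arbitrarily when a group is empty. The proof is in Appendix~\ref{app:proofs}.

\section{The cost of exact coverage}\label{sec:lower}

\subsection{Lower bounds}

Fix $t_0\in\mathbb R$, and distributions $\Pi^-$ and $\Pi^+$ with continuous scores, concentrated on $\{s\le t_0\}$ and $\{s>t_0\}$ respectively. For $\beta\in[0,1]^K$, define
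\[
\Pi^\beta_k=\beta_k\Pi^-+(1-\beta_k)\Pi^+,\qquad\bb=\sum_kq_k\beta_k.
\]
When $\bb=\tau$, we can take $t^*=t_0$, and then $F_k(t^*)=\beta_k$. These distributions thus realize every possible value of the vector $(F_k(t^*))_k$ that determines $\sigma_*$. Every \emph{homogeneous} $\Pi$, meaning one with $\Pi_1=\dots=\Pi_K$, has this form with all $\beta_k=\tau$.

\begin{theorem}[Optimality]\label{thm:lower}
Consider any exact label-free method.
\begin{enumerate}
\item[(a)] Suppose all $n_k\ge2$. For every $\beta$ with $\bb=\tau$,
\[
R(\Pi^\beta)\ge\sqrt{2/\pi}\,\sigma_*(\Pi^\beta)-C\eta.
\]
\item[(b)] Let $\rho$ be the total weight of the groups of size one. For every homogeneous $\Pi$,
\[
R(\Pi)\ge\frac{2\alpha\tau^2\rho}{\alpha+\tau\rho}.
\]
When $\rho=1$, some exact threshold method has risk $2\alpha\tau^2$ for every $\Pi$.
\end{enumerate}
\end{theorem}

In a balanced design, concavity shows that $\sigma$ and $\sigma_*$ are maximized at homogeneous $\Pi$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore imply \eqref{eq:main}. The lower bounds hold at \emph{each} homogeneous distribution, so they apply even to an exact method designed around a correct guess of that distribution. For comparison with part (b), the coin toss of the introduction has risk $2\alpha\tau$.

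The proof begins by counting polynomial degrees, as in the classical theory of unbiased estimation \citep{halmos1946}. Part (a) then uses Fej\'er smoothing, in the manner of \citet{esseen1945}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first derive identities that hold for any label-free method. Let $\phi(x,y)=\PP\{y\in\widehat C(x)\mid\mathcal D\}$, and define the statistics
\[
a=\int(1-\phi)\,\mathsf d\Pi^-,\qquad b=\int\phi\,\mathsf d\Pi^+,\qquad\omega=a+b.
\]
For any bounded statistic $V$, conditioning on the pattern $\epsilon=(\one\{S_{k,i}\le t_0\})_{k,i}$ gives
\begin{equation}\label{eq:poly}
\E_\beta V=\sum_\epsilon\overline V(\epsilon)\prod_k\beta_k^{N_k}(1-\beta_k)^{n_k-N_k},\qquad N_k=\sum_i\epsilon_{k,i},
\end{equation}
where $\overline V$ does not depend on $\beta$. Hence $A=\E_\beta a$, $B=\E_\beta b$ and $W=A+B$ are polynomials of degree at most $n_k$ in $\beta_k$.

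Since the method is label-free, its coverage is $\bb(1-A)+(1-\bb)B$. Writing this as $\tau+e(\beta)$ and rearranging, we obtain
\begin{equation}\label{eq:AB}
B=\tau+e-\bb(1-W),\qquad A=\alpha-e-(1-\bb)(1-W).
\end{equation}
When $\bb=\tau$, it follows that
\begin{equation}\label{eq:risk}
R(\Pi^\beta)=\tau A+\alpha B=2\alpha\tau W-(\tau-\alpha)e.
\end{equation}

Now suppose the method is exact, so that $e\equiv0$. Then $\bb(1-W)=\tau-B$ has degree at most $n_k$ in $\beta_k$. Multiplication by $\bb$ raises the degree in every coordinate. Consequently,
\begin{equation}\label{eq:degree}
W\text{ has degree at most }n_k-1\text{ in }\beta_k,\text{ for every }k.
\end{equation}

\medskip\noindent\emph{Proof of (a).}
Call the given parameter $\beta^\circ$, and write $R=R(\Pi^{\beta^\circ})$ and $W_0=W(\beta^\circ)=R/(2\alpha\tau)$. We may assume $R\le\sqrt{v_*}$, since otherwise the claim is immediate. Thus $W_0\le C\sqrt{v_*}$.

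Define an auxiliary experiment, with expectation $\E^*$. For groups of size two, draw $\beta_k\sim\mathrm{Bernoulli}(\beta_k^\circ)$ independently. For the other groups, set $\beta_k=\beta_k^\circ$. Then draw the data from $\Pi^\beta$. By \eqref{eq:degree}, $W$ is affine in each randomized coordinate, so
\[
\E^*\omega=W_0.
\]
In this experiment the two scores of a pair always fall on the same side of $t_0$. Therefore
\[
\zeta=\sum_kq_kN_k/n_k-\tau
\]
is a sum of independent centered terms bounded by $w_*$, with variance $\sigma_*^2(\Pi^{\beta^\circ})$. By \eqref{eq:clt} and \eqref{eq:eta}, it suffices to show that $R\ge\E^*|\zeta|-C\eta$.

Let $\zeta_2=\bb-\tau$ be the contribution of the pairs to $\zeta$. Since $0\le\omega\le2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E^*[|\zeta_2|\omega]\le\sqrt{2v_*W_0}\le C\eta.
\end{equation}
Put $d=\tau a-\alpha b$. From \eqref{eq:AB} and $\E_\beta\zeta=\bb-\tau$, we obtain the polynomial identity
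\begin{equation}\label{eq:identity}
\E_\beta(\zeta-d)=(\bb-\tau)\E_\beta\omega.
\end{equation}
In particular, $\E^*d=-\E^*[\zeta_2\omega]$. Since $|d|\le\tau a+\alpha b=2\alpha\tau\omega+(\tau-\alpha)d$, it follows that
\begin{equation}\label{eq:dupper}
\E^*|d|\le R+C\eta.
\end{equation}

To bound $\E^*|d|$ from below, we evaluate \eqref{eq:identity} at complex parameters, using \eqref{eq:poly} to define $\E_\beta$ there. Let $w_k=q_k/n_k^*$, and take a real $\theta$ with $|\theta|\le1/\eta$. Set $\widetilde\beta_k=\beta_k$ for pairs, and otherwise set
\[
\widetilde\beta_k=\frac{\beta_k^\circ e^{\mathrm i\theta w_k}}{1-\beta_k^\circ+\beta_k^\circ e^{\mathrm i\theta w_k}}.
\]
The denominator has real part at least $\cos1>1/2$, so $|\widetilde\beta_k-\beta_k^\circ|\le|\theta|w_k$ for these groups. Hence $\sum_kq_k\widetilde\beta_k-\tau=\zeta_2+\delta(\theta)$, where $\delta(\theta)$ is nonrandom and $|\delta(\theta)|\le|\theta|v_*$.

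Substitution in \eqref{eq:poly} shows that, for every bounded statistic $V$,
\[
\E^*[Ve^{\mathrm i\theta\zeta}\mid\beta]=\E^*[e^{\mathrm i\theta\zeta}\mid\beta]\cdot\E_{\widetilde\beta}V.
\]
Applying \eqref{eq:identity} at $\widetilde\beta$ and averaging over $\beta$ therefore gives
\[
\E^*[(\zeta-d-\zeta_2\omega)e^{\mathrm i\theta\zeta}]=\delta(\theta)\,\E^*[\omega e^{\mathrm i\theta\zeta}].
\]
Taking imaginary parts,
\begin{equation}\label{eq:sine}
\big|\E^*[(\zeta-d-\zeta_2\omega)\sin(\theta\zeta)]\big|\le|\theta|v_*W_0.
\end{equation}

Finally, let
\[
\chi(u)=\frac2\pi\int_0^{1/\eta}(1-\eta\theta)\frac{\sin(\theta u)}{\theta}\,\mathsf d\theta,
\qquad\text{so that}\qquad
\chi'(u)=\frac{2\eta(1-\cos(u/\eta))}{\pi u^2}.
\]
This odd function increases from $-1$ to $1$, and $1-\chi(u)\le4\eta/(\pi u)$ for $u>0$. Thus $u\chi(u)\ge|u|-2\eta$ for all $u$. Integrating \eqref{eq:sine}, we find
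\[
\E^*|d|\ge\E^*[d\,\chi(\zeta)]\ge\E^*|\zeta|-2\eta-\E^*[|\zeta_2|\omega]-v_*W_0/\eta.
\]
The last two terms are each at most $C\eta$ in size, by \eqref{eq:cs} and \eqref{eq:eta}. Together with \eqref{eq:dupper}, this proves (a).

\medskip\noindent\emph{Proof of (b).}
By \eqref{eq:degree}, $W$ does not depend on the coordinates with $n_k=1$. Starting from $\beta=(\tau,\dots,\tau)$, set those coordinates to zero. This leaves $W$ unchanged, and makes $1-\bb=\alpha+\tau\rho$. The inequality $A\ge0$ in \eqref{eq:AB} now gives $W\ge\tau\rho/(\alpha+\tau\rho)$, and \eqref{eq:risk} proves the lower bound.

For the last claim, choose a group $k$ with probability $q_k$. Let $T=S_{k,1}$ with probability $2\alpha$, and let $T=+\infty$ otherwise. In the first case $F(T)$ is uniform on $[0,1]$. The coverage is therefore $\tau$, and the risk is $\alpha(\tau^2+\alpha^2)+(1-2\alpha)\alpha=2\alpha\tau^2$.
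\end{proof}

\subsection{Nearly exact coverage: a closer look}

The degree bound \eqref{eq:degree} relies on an exact equality, so one might expect any positive coverage error to remove the obstructions. In fact they persist up to a definite scale. Write $\err=\sup_\Pi|\cov(\Pi)-\tau|$.

\begin{theorem}[Critical coverage errors]\label{thm:near}
Let $q_k=1/K$ and $n_k=m$ for all $k$, and consider sequences of label-free methods as $K\to\infty$.
\begin{enumerate}
\item[(a)] If $m=1$ and $\err=o(n^{-1})$, then $\liminf\sup_\Pi R(\Pi)\ge2\alpha\tau^2$.
\item[(b)] If $m=2$ and $\err=o(n^{-3/2})$, then $\sup_\Pi R(\Pi)\ge(\sqrt2-o(1))r_n$.
\item[(c)] If $m=2$ and $n^{3/2}\varepsilon_n\to\infty$, then there are threshold methods with $\err\le\varepsilon_n$ for large $n$ and $\sup_\Pi R(\Pi)\le(1+o(1))r_n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. GWCP has $\err\le1/n$ by Proposition~\ref{prop:gwcp}, so the scale in (a) is sharp. Part (c) shows that the scale in (b) is sharp.

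\subsection{Comparison to existing guarantees}\label{sec:compare}

For fixed group sizes, \citet{bb2024} and \citet{bdb2026} guarantee coverage at least $\tau-w$, or at least $\tau$ after a conservative adjustment. For weights $q_k\propto n_k+1$, \citet{lu2023} obtain coverage between $\tau$ and $\tau+K/(n+K)$. In a federated label shift model with known bounded weights, \citet{plassier2023} use multinomial subsampling to obtain two-sided error $O(n^{-1}\log n)$ when every group has at least $12\log n$ points. Theorem~\ref{thm:upper} has no coverage error, and it matches the first-order risk of GWCP with only three points per group.

For random group sizes with $\min_kp_k\ge8n^{-1}\log n$, \citet[Theorem 5.1]{bb2024} bound the coverage loss of GWCP by $4\kappa/n$. Under the same assumption, the modified method in Corollary~\ref{cor:shift} has two-sided error at most $n^{-8}$.

Finally, the tightness example of \citet{bb2024} concerns GWCP itself. Theorem~\ref{thm:near}(a) shows that, with one point per group, no consistent label-free method improves on its $1/n$ rate of two-sided coverage error.

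\section{Discussion}\label{sec:discussion}

We have determined the first-order cost of exact coverage when the calibration data are grouped and the test label is unavailable. Singleton groups impose a risk of the order of their total weight, pairs count as single observations, and larger groups cost nothing. The distinction between one and two points recalls the need for two units per stratum in unbiased variance estimation \citep{cochran1977}. Here there is a further distinction between two and three.

Our methods have two limitations. First, the constant $C_1$ in Theorem~\ref{thm:upper} is large and has not been optimized. The holdout method has explicit constants and is the more practical choice, since it is first-order optimal for pairs and nearly so for large groups. Second, both methods return a trivial set with probability $O(1/n)$ in a balanced design. Our risk charges for these outcomes, but expected length can be infinite. Appendix~\ref{app:trivial} shows that, for pairs, every exact threshold method must overcover substantially with probability of this order. We do not know whether infinite thresholds can always be avoided, or whether the remainder $n^{-2/3}$ for $m\ge3$ can be improved.

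\appendix
\section{Additional results and calculations}

\subsection{Additional proofs}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Given the group sizes, Section~\ref{sec:small} bounds the coverage error by $\sum_kq_k\one\{n_k=0\}$. Taking expectations proves the first claim. Under the lower bound on $p_k$, we have $(1-p_k)^n\le n^{-8}$, and the Chernoff bound gives
\[
\PP\{n_k\le np_k/4\}\le e^{-9np_k/32}\le n^{-2}.
\]
Since $K\le n$, with probability at least $1-1/n$ every group has $n_k>np_k/4>2$. On this event, $\rho=0$ and $\eta\le w_*^{2/3}\le(4\kappa/n)^{2/3}$, so Theorem~\ref{thm:upper} applies. The complement contributes at most $1/n\le(\kappa/n)^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
For (a) and (b), we combine \eqref{eq:AB} with moment-matching priors, a device familiar from functional estimation \citep{lepski1999}. Draw $\beta_1,\dots,\beta_K$ i.i.d.\ from a prior on $[0,1]$ with moments $\mu_l$. Then $\overline W=\E W(\beta)$ is a polynomial in $\mu_1,\dots,\mu_m$, and $\overline e=\E e(\beta)$ is a polynomial in $\mu_1,\dots,\mu_{m+1}$.

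By \eqref{eq:AB}, the coefficient of $\beta_k^{m+1}$ in $e$ is $-1/K$ times the coefficient of $\beta_k^m$ in $W$. Taking expectations and summing over $k$ gives
\[
\frac{\partial\overline e}{\partial\mu_{m+1}}=-\frac1K\frac{\partial\overline W}{\partial\mu_m}.
\]
The right-hand side does not involve $\mu_{m+1}$. So if two priors share $\mu_1,\dots,\mu_m$, and their next moments differ by $\ell>0$, then at these shared moments
\begin{equation}\label{eq:derivative}
\left|\frac{\partial\overline W}{\partial\mu_m}\right|\le\frac{2K\,\err}{\ell}.
\end{equation}

\medskip\noindent\emph{Proof of (a).}
The point mass at $\mu_1$ and the $\mathrm{Bernoulli}(\mu_1)$ prior give $\ell=\mu_1(1-\mu_1)$. Fix $\delta\in(0,\tau)$. Integrating \eqref{eq:derivative} over $[\delta,\tau]$, and then using $A\ge0$ in \eqref{eq:AB}, gives
\[
W(\tau,\dots,\tau)\ge W(\delta,\dots,\delta)-o(1)\ge1-\frac{\alpha}{1-\delta}-o(1).
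\]
Apply \eqref{eq:risk} and let $\delta\downarrow0$.

\medskip\noindent\emph{Proof of (b).}
For $\mu_1=\tau$ and $\mu_2\in(\tau^2,\tau)$, there are priors with these moments supported on $\{0,\mu_2/\tau\}$ and on $\{(\tau-\mu_2)/\alpha,1\}$. Their third moments are $\mu_2^2/\tau$ and $\mu_2-(\tau-\mu_2)^2/\alpha$, which differ by
\[
\ell=\frac{(\tau-\mu_2)(\mu_2-\tau^2)}{\alpha\tau}.
\]
Fix $\delta\in(0,\alpha\tau)$. Let $\nu_0$ be uniform on $\{\tau-\delta,\tau+\delta\}$, and let $\nu_1$ have mean $\tau$ and variance $\alpha\tau-\delta$. Between their second moments, $\ell$ is bounded away from zero. Hence \eqref{eq:derivative} gives
\begin{equation}\label{eq:transfer}
\E_{\nu_0}W=\E_{\nu_1}W+o(K^{-1/2}).
\end{equation}

Since $A,B\ge0$, \eqref{eq:AB} implies
\[
\bb W\ge(\bb-\tau-\err)_+,\qquad(1-\bb)W\ge(\tau-\bb-\err)_+.
\]
Under $\nu_1$, $\sqrt K(\bb-\tau)$ converges in distribution to $N(0,\alpha\tau-\delta)$. Fatou's lemma therefore yields
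\begin{equation}\label{eq:fatou}
\liminf\sqrt K\,\E_{\nu_1}W\ge\sqrt{\frac{\alpha\tau-\delta}{2\pi}}\left(\frac1\tau+\frac1\alpha\right).
\end{equation}

Under $\Pi^\beta$, the oracle set and $\{s\le t_0\}$ disagree with probability $|\bb-\tau|$. By the triangle inequality and \eqref{eq:AB},
\[
R(\Pi^\beta)+|\bb-\tau|\ge\bb A+(1-\bb)B=2\bb(1-\bb)W+(1-2\bb)(\tau+e-\bb).
\]
Under $\nu_0$ we have $\bb(1-\bb)\ge\alpha\tau-\delta$ and $\E|\bb-\tau|\le\delta/\sqrt K$. Thus
\[
\sup_\Pi R(\Pi)\ge2(\alpha\tau-\delta)\E_{\nu_0}W-2\delta/\sqrt K-\err.
\]
Combine this with \eqref{eq:transfer} and \eqref{eq:fatou}, and let $\delta\downarrow0$. We obtain $\liminf\sqrt K\sup_\Pi R(\Pi)\ge\sqrt{2\alpha\tau/\pi}$, which is the claim because $n=2K$.

\medskip\noindent\emph{Proof of (c).}
We modify the construction in Theorem~\ref{thm:upper}. Retain all scores, so that $w=1/n$. Replace every factor $1-\nabla_k^{n_k}$ by the identity, and allow any bandwidth $h\in[5w,1]$. Then $\psi(t)=g(\Fh(t))$. Define $\ch$ using the first line of \eqref{eq:estimate}, with $n_k=2$. The proofs of \eqref{eq:close} and \eqref{eq:sure} apply unchanged.

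The estimate now omits the last term of Newton's formula, which for a test point from group $k$ is $\one\{N_k(S)=2\}\nabla_k^2g(\Fh(S))$. By \eqref{eq:kernel} and Lemma~\ref{lem:swap},
\[
|\E F(T)-\E\ch|\le\frac{Cw^2}{h}\,\E f_h(\Fh(S))
=\frac{Cw^2}{h}\,\E\sum_jwf_h(U_j)\le\frac{C_2w^2}{h}
\]
for a constant $C_2$, since $wf_h(U_j)\le C\int_{I_j}f_h$. After applying Lemma~\ref{lem:correct}, we have $\err\le C_2w^2/h$ and $\sup_\Pi R(\Pi)\le r_n+Ch$. Take $h=\max\{5w,C_2w^2/\varepsilon_n\}$, which is $o(n^{-1/2})$.
\end{proof}

\subsection{Are occasional large errors necessary?}\label{app:trivial}

For pairs, an exact threshold must sometimes overcover by a constant amount.

\begin{proposition}
Let $q_k=1/K$ and $n_k=2$ for all $k$. Every exact threshold method satisfies
\[
\sup_\Pi\PP\{F(T)\ge1-\alpha/2\}\ge\frac{\tau^2\lfloor\alpha K/2\rfloor}{4K^2}.
\]
\end{proposition}

\begin{proof}
Call the supremum $\delta$, and let $K'=\lfloor\alpha K/2\rfloor$. Consider parameters with $\beta_k=1$ for $k>K'$, so that $F(t_0)=\bb\ge1-\alpha/2$. For these parameters,
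\[
0\le B(\beta)\le\PP_\beta\{T>t_0\}\le\delta.
\]
Let $\beta_1,\dots,\beta_{K'}$ be independent $\mathrm{Bernoulli}(1/2)$ variables, and put $\mu=\E\bb$. By \eqref{eq:AB} and \eqref{eq:degree}, the function $1-W=(\tau-B)/\bb$ is affine in each coordinate. Therefore
\[
\frac\tau\mu\ge1-W(\E\beta)=\E[1-W(\beta)]\ge(\tau-\delta)\E[1/\bb].
\]
On the other hand,
\[
\E[1/\bb]-\frac1\mu=\E\left[\frac{(\bb-\mu)^2}{\mu^2\bb}\right]\ge\operatorname{Var}(\bb)=\frac{K'}{4K^2}.
\]
Hence $\delta\,\E[1/\bb]\ge\tau K'/(4K^2)$. Since $\E[1/\bb]\le1/\tau$, the claim follows.
\end{proof}

\end{document}
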